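# The Value of Each Communication Round in Federated Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the minimax error of federated Q-function estimation for every fixed number of rounds and every bandwidth, up to logarithmic factors. There are $M$ agents, each holding $N$ samples per state-action pair of a discounted MDP with horizon $H$. Each uploads $b$ bits per pair over $R$ rounds. With $q(n)=\min\{1,\sqrt{H/n}\}$ and $m=M\min\{b,N\}$, the minimax error on large state spaces is
$$\tilde\Theta\Big(H\,q(MN)+H\,q(N)\,q(m)\,q(\max\{m,N\})^{R-1}\Big).$$
The main result is the lower bound, which holds for all interactive protocols. Value iteration with tracked local updates attains it. Rounds therefore form a strict hierarchy: for $M=N=H^{1+\alpha}$ and polylogarithmic bandwidth, centralized accuracy takes exactly $1+\lceil1/\alpha\rceil$ rounds. For accuracies at most one, the worst case is exactly three rounds. The best published sample-optimal protocol uses $\tilde{\mathcal O}(H)$ rounds, and the accompanying lower bound covers only one family of algorithms.

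## I. Introduction

A server and $M$ agents wish to estimate the solution of the Bellman equation
$$Q^\star(s,a)=r(s,a)+\gamma P_{sa}V^\star,\qquad V^\star(s)=\max_aQ^\star(s,a),\tag{1}$$
for a Markov decision process (MDP) with $S$ states and $A$ actions. The rewards $r\in[0,1]$ and the horizon $H=1/(1-\gamma)$ are known. The kernel $P$ is unknown, and each agent holds $N$ samples from every row $P_{sa}$. With all samples in one place, the optimal sup-norm error is $\tilde\Theta(\sqrt{H^3/(MN)})$ [2], [3].

Salgia and Chi [4] reach this accuracy with $\tilde{\mathcal O}(H)$ rounds and $\tilde{\mathcal O}(SAH)$ bits per agent. They also prove that both amounts are necessary for algorithms that alternate Q-learning steps with averaging. A recent monograph [5] presents the same pair of results. Their converse rests on the bias of Q-learning iterates, so it leaves the following question open:

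> *How accurate can an arbitrary protocol be, given $R$ rounds and a bandwidth limit?*

Our starting point is the analysis of decentralized optimization by Wu, Li and Sun [1]. Once tracking removes the first-order discrepancy between agents, they measure each local trajectory against the *global* objective. The error is proportional to a similarity constant times the distance travelled, and convexity passes the local progress on to the average. We adapt this argument to (1), where a node with $n$ samples per pair shrinks the current error by about $\sqrt{H/n}$. This raises a second question:

> *Can any protocol gain more from a round than a corrected local solve does?*

### A. Summary of contributions

Let $q(n)=\min\{1,\sqrt{H/n}\}$ and $m=M\min\{b,N\}$, and define
$$\varepsilon_R:=H\,q(MN)+H\,q(N)\,q(m)\,q(\max\{m,N\})^{R-1}.\tag{2}$$

- Every $R$-round protocol that uploads $bSA$ bits per agent has error $\tilde\Omega(\varepsilon_R)$ (Theorem 1). Local computation, sample reuse and server broadcasts are unrestricted. The hard instances have two actions and quasi-polynomially many states.
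- Value iteration with tracked local updates has error $\tilde{\mathcal O}(\varepsilon_R)$ on every MDP (Theorem 2). The answer to the second question is therefore no, up to logarithmic factors.
- Every integer $R\ge2$ is the exact round complexity in some polynomial regime of $(M,N,H)$ (Corollary 1).

### B. Related works

Linear speedup for federated Q-learning was proved in [6], [7] and made sample-optimal in [4]. Robust and networked variants appear in [8], [9].

Correcting a local model with global information underlies DANE [10] and SCAFFOLD [11]. Its counterpart for MDPs is operator splitting value iteration [12], of which our local step is a variant. Our upper bound also uses monotone variance reduction [13], the total variance principle [2], and the absorbing-state argument of [14]. Tradeoffs between exact Bellman evaluations and samples are studied in [15].

Lower bounds for distributed estimation [16]–[18] mainly constrain the number of bits. In reinforcement learning, [19] treats a single round, and [20] bounds rounds through graph locality. We know of no earlier multi-round lower bound for unrestricted protocols for (1).

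Our construction borrows four ideas:

- a signal hidden among many rows [17];
- the layering of pointer chasing [21];
- parities of secretly located bits [22];
- the density-restoring partition of [23], which was applied to pointer chasing in [24].

*Notations.* $\|\cdot\|$ is the sup norm, and $\mathrm{Var}_{sa}(u)$ is the variance of $u$ under $P_{sa}$. Scalar functions act on vectors entrywise. Distances between laws are in total variation. For fixed $R$, a tilde hides powers of $\log(SAMNH)$.

## II. Preliminaries: value iteration with tracked local updates

**Assumption 1.** All samples are independent, $H\ge4$, and $M,N,R,b$ are positive integers.

**Definition 1.** In each round of a *protocol*, the agents simultaneously upload strings of predetermined lengths, and the server then broadcasts a reply. An upload may depend on the agent's samples, private and shared randomness, and earlier replies. After round $R$ the server outputs $\hat Q$. The *bandwidth* is $b$ if each agent uploads at most $bSA$ bits in total.

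The *slack* of $V\in\mathbb R^S$ is $c_V(s,a)=V(s)-r(s,a)-\gamma P_{sa}V$. Call $V$ *admissible* if $c_V\ge0$ and $V\le H$. Admissible vectors dominate $V^\star$, and they are closed under averages and pointwise minima. For a cost table $y\ge0$, let $U_y$ solve
$$U_y(s)=\min_a\{y(s,a)+\gamma P_{sa}U_y\}.$$
Since $\min_ac_{V^\star}(s,a)=0$, we have $V-V^\star=U_{c_V}$. A node that tracks $c_V$ can therefore correct $V$ by solving a cost problem on its own samples.

Fix a failure probability $\delta\in(0,1)$ and set
$$\ell=\ln\frac{18RSAM^2N}{\delta},\quad n_0=\Big\lfloor\frac N{3R}\Big\rfloor,\quad \eta_0=\sqrt{\frac{H\ell}{Mn_0}},\quad\omega=5\eta_0H,$$
$$\psi_{\eta,E}(x)=(1-2\eta)x+\eta x^2/E .$$
The *grid* consists of the multiples of $H/\lceil H/\eta_0\rceil$.

**Local step.** The input is a pair $(V,y)$, an error bound $E$, and an empirical kernel $\hat P$ built from $n$ fresh samples per pair. Put $\eta=\sqrt{H\ell/n}$ and $\varrho(n)=\min\{1,6\eta\}$. If $\eta\ge1/6$, return $V^+=V$ and $\hat Q(s,a)=V(s)-y(s,a)$. Otherwise start from $u_0=0$ and perform $K=\lceil H\ln n\rceil$ updates
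$$u_{k+1}(s)=(\hat{\mathcal T}u_k)(s):=\min\Big\{E,\ \min_a\big[y(s,a)+\gamma\hat P_{sa}u_k\big]\Big\}.$$
Then return
$$V^+=\min\{H,\ V-\psi_{\eta,E}(u_K)+2\eta E\},\qquad \hat Q(s,a)=V(s)-y(s,a)-\gamma\hat P_{sa}u_K .$$
Before transmission, $V^+$ is increased by $\eta_0H$, rounded up to the grid, and capped at $H$.

**Tracking step.** Agent $i$ holds $V_i$ and forms $\hat P^i$ from $n_0$ fresh samples per pair. With $\psi_0=\psi_{\eta_0,H}$, it computes
$$y_i(s,a)=\psi_0(V_i(s))-r(s,a)-\gamma\hat P^i_{sa}\psi_0(V_i),$$
rounds this down to the grid, and uploads $(V_i,y_i)$. The server sets $V=\frac1M\sum_iV_i$ and $y=\max\{0,\frac1M\sum_iy_i-\eta_0\}$.

**Schedule.** Each agent reserves three batches of size $n_0$ per round.

1. Each agent obtains $V_i$ from a local step on $V\equiv H$, $y=1-r$, $E=H$.
2. In every round, the agents perform the tracking step. They also upload $\min\{b,n_0\}$ unused transitions per pair, so the server receives $m_0=M\min\{b,n_0\}$ per pair.
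3. Between rounds, the side with more samples takes a local step. If $m_0\ge n_0$, the server takes it and broadcasts the result as the new $V_i$. Otherwise it broadcasts $(V,y)$ and every agent takes the step.
4. After round $R$, the server takes a local step and outputs $\hat Q$.

After each local step, $E$ is replaced by $\varrho(n)E+2\omega$.

Two degenerate cases are handled separately. If $N<3R$, the agents upload all their samples and the server takes one local step from the initial pair. If $\eta_0>1/2$, the server outputs zero.

## III. Main results

### A. A lower bound for arbitrary protocols

Let $\lambda=\lceil\log_2(8MNH)\rceil$ and $L=\log_2(2S)$.

**Theorem 1.** *Under Assumption 1, let $A=2$ and $\log_2S\ge\lambda^{9R}$. For every $R$-round protocol with bandwidth $b$, there is an MDP on which*
$$\|\hat Q-Q^\star\|\ \ge\ \varepsilon_R/L^{3R+2}$$
*with probability at least $1/4$.*

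For fixed $R$ and the smallest permitted $S$, the denominator is polylogarithmic in $MNH$. Some condition on $S$ is necessary, because an agent can upload its whole empirical model when $S$ is small.

### B. Optimality of tracked local updates

**Theorem 2.** *Under Assumption 1, the protocol of Section II uses $R$ rounds and bandwidth $\mathcal O(Rb\log(SMNH))$. Each broadcast has $\mathcal O(SA\log(MNH))$ bits. On every MDP, with probability at least $1-\delta$,*
$$\|\hat Q-Q^\star\|\le(216R\ell)^{(R+1)/2}\,\varepsilon_R .$$

Dividing $b$ by $c\ge1$ multiplies $\varepsilon_R$ by at most $c^{R/2}$. Hence the two theorems match at every bandwidth above a logarithmic threshold.

Say that $R$ rounds *suffice* if, for all $S$ and $A$, bandwidth $\tilde{\mathcal O}(1)$ gives error $\tilde{\mathcal O}(Hq(MN))$ with probability $0.9$.

**Corollary 1.** *(i) Fix $\alpha>0$ and let $M=N=\lceil H^{1+\alpha}\rceil$ with $H\to\infty$. Then $R$ rounds suffice if and only if $R\ge1+1/\alpha$.*

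*(ii) Over the range $MN\ge H^3$, three rounds always suffice, and two do not always suffice.*

*Proof.* In (i), for polylogarithmic $b$, the second term of (2) divided by the first is $\tilde\Theta(H^{(1-\alpha(R-1))/2})$. In (ii), take $b=1$ and note that
$$q(N)q(M)q(\max\{M,N\})^2\le H^2/(MN)\le q(MN).$$
The failure of two rounds is (i) with $\alpha=1/2$. ∎

**Influence of the number of rounds.** At $M=N=H^{3/2}$, the optimal errors after one, two and three rounds are of order $H^{1/2}$, $H^{1/4}$ and $1$. At $M=N=H$, pooling gives error $\tilde{\mathcal O}(\sqrt H)$, yet every fixed number of rounds with polylogarithmic bandwidth leaves error $\tilde\Omega(H)$.

**Influence of bandwidth.** For $N\ge H$ and $b\le N$, the squared error exceeds its centralized value by a factor of order
$$1+\min\{M,H/b\}\cdot q(\max\{Mb,N\})^{2(R-1)}.$$
When $N=H$ and $M$ is large, this factor becomes constant at $b\asymp\max\{1,HM^{-1+1/R}\}$.

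**Comparison to existing works.** For accuracies at most one, the protocol of [4] uses $\tilde{\mathcal O}(H)$ rounds and bandwidth $\tilde{\mathcal O}(H)$. Corollary 1 reduces the bandwidth to $\tilde{\mathcal O}(1)$ and identifies the exact number of rounds. This does not contradict the converse in [4], since our agents store samples and solve corrected models.

**Remark 1.** If raw transitions may not be shared, the agents can take all local steps and the server can output $V-y$. The server then only averages, and the same proof gives error $\tilde{\mathcal O}(Hq(MN)+Hq(N)^R)$.

## IV. Proof of the theorems

### A. Proof of Theorem 1

We store bits in the optimal values of an MDP. Lemma 1 hides them from small groups of agents before any communication. Lemma 2 turns bits hidden for $t$ rounds into bits hidden for $t+1$ rounds. It shrinks the value gap by essentially the factor that one local step gains.

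Set $B=2bS$, and let the server broadcast the entire transcript, which can only help the protocol. Our bounds hold for each value of the shared randomness, so we fix it. Write $\Pi_t$ for the transcript of the first $t$ rounds. Write $X_i$ for the input of agent $i$, meaning its samples and its private seed.

**Definition 2.** An *$n$-bit code with gap $\Delta$* consists of a state space with two actions, fixed rewards, a number $v$, and *literal states* $z(j,e)$ for $j\in[n]$ and $e\in\{0,1\}$. To each message $w\in\{0,1\}^n$ it assigns a random kernel under which, always,
$$V^\star(z(j,e))=v+\Delta\,\mathbf 1[w_j=e].$$
The code is *$(t,p,\zeta)$-hiding* if any two messages induce laws of $(\Pi_t,(X_i)_{i\in\mathcal C})$ within distance $\zeta$. This is required for every set $\mathcal C$ of at most $p$ agents, and every protocol with $B$ bits per agent and arbitrary independent seeds.

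Choices among many transition laws are implemented as follows. A *menu with baseline $v$* is a binary tree of depth $d$ with deterministic inner transitions and reward $v/H$ at every state. Its $2^d$ last actions have prescribed laws $P_a$, called *rows*. Its root has value
$$v+\gamma^d\max_a(P_aV^\star-v).\tag{3}$$
The final MDP will have at most $S$ states, so $d+1\le L$. In Lemmas 1 and 2 we assume $H\ge2L$, which gives $\gamma^{d+1}\ge1/2$.

**Lemma 1.** *For integers $\kappa,p\ge1$, there is a $(0,p,2^{-\kappa})$-hiding $2^\kappa$-bit code with gap at least $Hq(pN)/(144\kappa)$ and at most $2^{6\kappa}$ states.*

*Proof.* See Appendix A.

**Lemma 2.** *Let $\kappa\ge1$ and $p\ge0$ be integers, and put $\kappa'=80\lambda\kappa$. Let $\Omega$ be a power of two with $2^{\kappa'}\le\Omega\le B$. Suppose that a $2^{\kappa'}$-bit code with gap $\Delta$ is $(t,\kappa',2^{-\kappa'})$-hiding. Adding at most $\Omega+2^{\kappa'^2}$ states yields a $(t+1,p,2^{-\kappa})$-hiding $2^\kappa$-bit code with gap at least*
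$$\frac{\theta\Delta}{\kappa'^2L},\qquad\text{where}\quad\theta=q\big(160(MB/\Omega+pN)\big).$$

*Proof.* See Appendix B.

We now prove the theorem. The two-point instance at the start of Appendix A needs only $H\ge4$. With $p=M$, it forces error $Hq(MN)/72$ with probability at least $1/4$, even from pooled data.

This settles two cases. If $b>N$, then $\varepsilon_R\le2Hq(MN)$. If $H<2L$, then $q(N)q(m)\le\sqrt H\,q(MN)$ gives $\varepsilon_R\le(1+\sqrt{2L})Hq(MN)$.

Assume therefore that $b\le N$ and $H\ge2L$. Put $\kappa_t=(80\lambda)^{R-t}$. Since $\lambda\ge5$, we have $\kappa_0^2\le\lambda^{8R}\le L$. Let $\Omega$ be the largest power of two not exceeding $S/(R+1)$. Then
$$(R+1)2^{\kappa_0^2}\le\Omega\le B\le4(R+1)b\,\Omega.$$

Start from Lemma 1 with $\kappa=p=\kappa_0$, which gives gap at least $4Hq(N)/L^2$. Apply Lemma 2 with $\kappa=p=\kappa_t$ for $t=1,\dots,R-1$. Since $160(4(R+1)+\kappa_1)\le L$, each application multiplies the gap by at least $q(\max\{m,N\})/L^3$. Apply it once more with $\kappa=1$ and $p=0$, which multiplies the gap by at least $q(m)/L^3$.

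At most $(R+1)\Omega\le S$ states have been used, and we pad with absorbing states. The resulting code is $(R,0,1/2)$-hiding. Its gap $\Delta$ is at least $4L^{-3R-2}$ times the second term of (2).

An estimate with error below $\Delta/2$ identifies the first bit of the message. Every test between laws at distance at most $1/2$ errs with probability at least $1/4$ under one of them. Hence some kernel forces error $\Delta/2$ with that probability. The larger of this bound and $Hq(MN)/72$ is at least $\varepsilon_R/L^{3R+2}$. ∎

### B. Proof of Theorem 2

Following the plan of [1], Lemma 3 measures one node's progress against the true Bellman equation. Lemma 4 then passes that progress to the average and controls the tracking error.

Call $(V,y)$ an *$E$-pair* if $V$ is admissible and
$$\|V-V^\star\|\le E,\qquad\max\{0,c_V-\omega\}\le y\le c_V,\qquad U_y\ge V-V^\star-\omega.$$

**Lemma 3.** *Apply the local step to an $E$-pair. With probability at least $1-2SA(n+3)e^{-\ell}$, the vector $V^+$ is admissible and*
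$$\|V^+-V^\star\|\le\varrho(n)E+\omega,\qquad\|\hat Q-Q^\star\|\le\varrho(n)E+2\omega.$$

*Proof.* See Appendix C.

**Lemma 4.** *Suppose that $\eta_0\le1/2$ and that each $V_i$ is admissible with $\|V_i-V^\star\|\le E$. With probability at least $1-2SAe^{-\ell}$, the tracking step produces an $E$-pair.*

*Proof.* See Appendix D.

The initial pair is an $H$-pair, even with $\omega=0$. Thus Lemma 3 settles the case $N<3R$. Otherwise $n_0\ge N/(6R)$ and $m_0\ge m/(6R)$. If $\eta_0>1/2$, the claimed bound exceeds $H$ and there is nothing to prove.

In the remaining case, consider the rounding of $V^+$. Adding $\eta_0H$ raises the slack by $\eta_0$, and rounding up lowers it by at most $\gamma\eta_0$. Admissibility is therefore preserved, and the error grows by at most $\omega$.

Every step uses fresh samples, so the lemmas apply conditionally on the past. There are at most $2MR$ local steps and $R$ tracking steps, and all of them succeed with probability at least $1-\delta$. Unrolling the recursion for $E$ gives
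$$\|\hat Q-Q^\star\|\le H\varrho(n_0)\varrho(m_0)\varrho(\max\{m_0,n_0\})^{R-1}+2(R+1)\omega.$$
Each factor $\varrho$ is at most $\sqrt{216R\ell}$ times the corresponding factor in (2). Also $\omega\le5\sqrt{6R\ell}\,Hq(MN)$. This proves the error bound.

For the communication cost, a grid value or an average of $M$ grid values takes $\mathcal O(\log(MNH))$ bits. A transition takes $\lceil\log_2S\rceil$ bits. ∎

## V. Conclusions

Formula (2) gives the minimax error for any fixed number of rounds. Each additional round is worth one corrected local solve at the node with the most samples.

Two limitations remain. The hard instances have quasi-polynomial size, and we do not know whether polynomial size is enough. The logarithmic factors also grow with $R$, so our results do not determine the round complexity when $\max\{m,N\}\ll H$.

## Appendix

The auxiliary Lemmas 5–7 are stated and proved in Appendix E.

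### A. Proof of Lemma 1

**A two-point instance.** Let $\theta=q(8pN)\ge q(pN)/3$. To store a bit $x$, use two states $e\in\{0,1\}$ with reward one. State $e$ moves to a zero-reward absorbing state with probability $(1+\theta\mathbf 1[e\ne x])/H$, and otherwise stays in place. Its value is $H/(1+\gamma)$ if $e=x$, and $H/(1+\gamma+\gamma\theta)$ otherwise. These values differ by at least $H\theta/12$.

Let $\mu_x$ be the law of $p$ agents' samples at these states. The inequality
$$\mathrm{KL}(\mathrm{Ber}(a)\|\mathrm{Ber}(a'))\le\frac{(a-a')^2}{a'(1-a')}$$
gives $\mathrm{KL}(\mu_0\|\mu_1)\le4pN\theta^2/H\le1/2$. By Pinsker's inequality, $\mu_0$ and $\mu_1$ are within distance $1/2$.

**Amplification.** For each message bit $w_j$, independently draw $D=2\kappa$ *shares*, uniform subject to having parity $w_j$. Store each share as above. The sample laws for the two parities differ by $2^{1-D}(\mu_0-\mu_1)^{\otimes D}$, so their distance is at most $2^{-D}$. Summing over the $2^\kappa$ bits gives $2^{-\kappa}$.

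To build $z(j,e)$, apply Lemma 5 with one tuple for each share vector of parity $e$. The gap is at least $H\theta/(24D)$. The number of states is at most $2^{\kappa+1}(D+2^D)+1\le2^{6\kappa}$. ∎

### B. Proof of Lemma 2

A protocol could concentrate its bandwidth on the shares of a few bits. To prevent this, we put all shares in a common pool and store their addresses in the old code.

**Construction.** Set
$$D=2\kappa+2,\quad G=2^{\kappa+D},\quad k=\lceil\log_2H\rceil,\quad h=2^k,\quad\xi=2^{-3\lambda D},\quad J=\xi^{-6}.$$
Then $2^{-\kappa'}\le\xi\le(8MN)^{-3D}$, $2D\le\kappa'$, and $B\ge2/\xi$. To encode $w$, make the following uniform and independent choices:

- for each bit $j$, shares $x_{j,1},\dots,x_{j,D}$ with parity $w_j$;
- a family of pairwise distinct *addresses* $g_{j,l}\in[G]$;
- row numbers $a_{j,l}\in[\Omega/(2G)]$;
- for each $g\in[G]$, a *pattern* $\sigma_g:[J]\to\{0,1\}^k$.

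The addresses and patterns occupy $2^\kappa D\log_2G+GJk\le2^{\kappa'}$ bits. Encode them, padded with zeros, using the old code. Its literal states have values $v$ and $v+\Delta$.

For each $(g,e)\in[G]\times\{0,1\}$, build a *loop* as follows, with $v'=v+\Delta-\Delta/k$.

- The loop has its own *gates* $u=(\alpha,\tau)\in\mathcal U:=[J]\times\{0,1\}^k$, each with reward $v'/H$. We call $\alpha$ the *index* of the gate. The gate is *good* if $\tau=\sigma_g(\alpha)$.
- Its root is a menu with baseline $v'$ and $\Omega/(2G)$ rows, each a law on these gates.
- At a gate, one action returns to the root. The other moves to a uniformly chosen one of the $k$ old literal states that compare the bits of $\tau$ with those of $\sigma_g(\alpha)$.

Put $f_g(u)=\mathbf 1[u\text{ is good}]-1/h$. Row $a_{j,l}$ of loop $(g_{j,l},x_{j,l})$ is *tilted*, meaning that it has density $1+\theta f_{g_{j,l}}$ with respect to the uniform law. All other loop rows are uniform. The index of a sample is uniform in both cases.

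**Values.** Let $W=V^\star-v'$. A good gate has $W=\gamma\max\{W(\mathrm{root}),\Delta/k\}$. At any other gate, $\Delta/k$ is replaced by a nonpositive number.

Let $d$ be the depth of the menu and $\Gamma=\gamma^{d+1}$. Let $\pi$ be the largest probability that a row assigns to the good gates. By (3), the Bellman equation is solved by
$$W(\mathrm{root})=\frac\Delta k\,\varphi(\pi),\qquad\varphi(\pi)=\frac{\Gamma\pi}{1-\Gamma+\Gamma\pi}.$$

A tilt raises $\pi$ from $1/h$ by $\theta(1-1/h)/h\ge\theta/(4H)$. Since $1/H\le1-\Gamma\le L/H\le1/2$, we have $\varphi'\ge H/(18L)$ on $[0,2/h]$. A tilt therefore raises the root value by a fixed amount between $\theta\Delta/(72kL)$ and $\Delta$.

Build the new literal state $z(j,e)$ by Lemma 5. Use one tuple for each share vector $x'$ of parity $e$ and each $g'\in[G]^D$. The tuple consists of the old literal states that check $g'_l=g_{j,l}$ bit by bit, together with the roots of the loops $(g'_l,x'_l)$. A root passes if its loop has a tilted row.

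The addresses are distinct, so some tuple passes exactly when $w_j=e$. Each tuple has $D(\log_2G+1)\le24\kappa^2$ entries. Hence the new gap is at least
$$\frac{\theta\Delta}{3456\lambda\kappa^2L}\ge\frac{\theta\Delta}{\kappa'^2L}.$$
The loop menus use at most $\Omega$ states. The other new states number at most $2GJh+2^{\kappa+2}(2G)^D\le2^{\kappa'^2}$.

It remains to prove hiding. Fix a protocol and a set $\mathcal C$ of at most $p$ agents.

**Step 1: reduction to one bit.** By the triangle inequality, it suffices to prove distance at most $2^{-2\kappa}$ for messages that differ only in bit $j$. Condition on the shares, addresses and row numbers of the other bits, and on the patterns at those addresses. Call the remaining addresses *free*.

Write $x_l,g_l,a_l$ for the choices belonging to bit $j$. Let $\Theta$ consist of $(g_l,a_l)_{l\le D}$ and the patterns at free addresses. Choose between the two messages by a fair coin. Then $x$ is uniform on $\{0,1\}^D$ and independent of $\Theta$. For any $\mathcal V$ that determines $(\Pi_{t+1},X_{\mathcal C})$, the distance in question is at most
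$$\mathbb E\,\big|\mathbb E[(-1)^{x_1+\dots+x_D}\mid\mathcal V]\big|.\tag{4}$$

Split $X_i=(\mathbf u_i,Z_i)$. Here $\mathbf u_i\in\mathcal U^I$ lists the samples from the rows of loops at free addresses, and $I$ is the set of their at most $N\Omega$ *slots*. Let $I_{l,e}$ be the $N$ slots of row $a_l$ in loop $(g_l,e)$.

The vector $x$ is independent of $(\Theta,Z)$, where $Z=(Z_i)_i$. Given $(\Theta,x,Z)$, all entries of all $\mathbf u_i$ are independent. They are tilted on the slots $I_{l,x_l}$ and uniform elsewhere.

**Step 2: revealed samples.** Hold $Z_i$ and $\Pi_t$ fixed, and let $\mathcal A_i$ be the set of values of $\mathbf u_i$ for which agent $i$ would send the same $t+1$ messages.

For $i\notin\mathcal C$, partition $\mathcal A_i$ by Lemma 6, using a fixed rule. Take the cell containing $\mathbf u_i$, and let $F_i$ be its set of fixed slots. For $i\in\mathcal C$, take the cell $\{\mathbf u_i\}$ and $F_i=I$. The samples in $F_i$ are called *revealed*. The cell and $F_i$ are functions of $(\Pi_t,X_i)$ alone.

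Let $\mathcal W$ record $\Pi_{t+1}$, $Z$, the cells, and the sets $F_i$. Take $\mathcal V=(\Theta,\mathcal W)$. Given $Z$, the values of $(\mathbf u_i)_i$ that produce a given record form exactly the product of its cells. Relative to uniform $\mathbf u_i$, the record therefore has likelihood ratio $\Lambda(x)\prod_i\rho_i(x)$, where
$$\Lambda(x)=\prod_l\prod_i\prod_{s\in I_{l,x_l}\cap F_i}\big(1+\theta f_{g_l}(\mathbf u_{i,s})\big),$$
$$\rho_i(x)=\mathbb E_{\mathbf u}\prod_l\prod_{s\in I_{l,x_l}\setminus F_i}\big(1+\theta f_{g_l}(\mathbf u_s)\big).$$
In the second line, $\mathbf u$ is uniform on the cell of agent $i$.

**Step 3: three laws.** We compare the following laws of $(\Theta,x,X)$.

- $\mathbb P$ is the true law.
- $\mathbb P'$ is the same, except that the old code encodes the zero message.
- $\mathbb P_0$ is $\mathbb P'$ with all $\mathbf u_i$ made uniform. Under $\mathbb P_0$, the pair $(\Theta,x)$ is independent of $X$.

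We have $d\mathbb P'/d\mathbb P_0\le2^{MND}$. Restricted to $(\Theta,x,\mathcal W)$, this density equals $\Lambda(x)\prod_i\rho_i(x)$.

Given $(\Theta,x)$, the samples at the new states can be treated as independent private seeds in a protocol for the old code. The hypothesis of the lemma thus gives the following.

> **Transfer property.** For any set $\mathcal C'$ of at most $2D$ agents, the laws of $(\Theta,x,\Pi_t,X_{\mathcal C'})$ under $\mathbb P$ and $\mathbb P'$ are within distance $\xi$.

**Step 4: unrevealed samples contribute little.** Let $\mathcal B_i$ be the event that $\max_{x'}|\rho_i(x')-1|>\xi$, or that $i\notin\mathcal C$ and $|F_i|>B$.

Fix all inputs except $\mathbf u_i$. The messages of agent $i$ then determine the transcript, so at most $2^B$ sets $\mathcal A_i$ can occur. For $i\notin\mathcal C$, Lemma 6(ii) gives $\mathbb P_0(|F_i|>B)\le2^{-B}$.

Next fix $x'$, and condition under $\mathbb P_0$ on everything except the patterns. Expand $\rho_i(x')-1$ as a sum over nonempty subsets of its at most $ND$ slots. Raise it to the power $2/\xi$, using independent copies of $\mathbf u$. Each resulting term involves some number $n\le2ND/\xi$ of sampled gates.

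The average of such a term over the patterns has absolute value at most one. It vanishes if some index occurs exactly once, because the corresponding factor is independent of the others and has mean zero. Otherwise at least $n/2$ of the gates repeat an earlier index. For uniform gates, this has probability at most $2^n(n/J)^{n/2}$. By Lemma 6(i), sampling from the cell multiplies that probability by at most $4^n$.

Each term is therefore at most $z^n$, where $z=8\sqrt{2ND/(\xi J)}$. Since $ND\xi\le1/16$, we have $4NDz\le\xi$. Summing the terms gives
$$\mathbb E_0(\rho_i(x')-1)^{2/\xi}\le\big((1+z)^{ND}-1\big)^{2/\xi}\le(\xi/2)^{2/\xi}.$$
Markov's inequality, a union bound over $x'$, and the transfer property now yield
$$\mathbb P'(\mathcal B_i)\le2^{MND}\big(2^D4^{-1/\xi}+2^{-B}\big)\le\xi,\qquad\mathbb P(\mathcal B_i)\le2\xi.\tag{5}$$

**Step 5: a bound involving few agents at a time.** Outside $\bigcup_i\mathcal B_i$, the posterior of $x$ given $\mathcal V$ is within a factor $1+4M\xi$ of the product law proportional to $\Lambda$. Under that product law, the log-odds of $x_l$ are
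$$Y_l=\sum(-1)^e\ln(1+\theta f).$$
Here and below, the sum runs over all revealed samples in $I_{l,e}$ for $e=0,1$, and $f$ is the value of $f_{g_l}$ at the sample. Let $n_l$ be the number of these samples. The parity has bias $\prod_l\tanh(Y_l/2)$ under the product law.

Put $\nu=(1-1/h)/h$ and define
$$T_l=\sum(-1)^e\theta\big(f-\theta\nu\mathbf 1[e=x_l]\big),\qquad T'_l=\sum\theta^2(f^2+1/h),$$
$$\Psi=\prod_{l=1}^D(2T_l^2+2T'_l).$$
Since $|\ln(1+a)-a|\le a^2$ for $a\ge-1/2$, we have $|Y_l|\le|T_l|+T'_l$. Hence $\min\{1,|Y_l|\}^2\le2T_l^2+2T'_l$. Together with (5), this bounds (4) by
$$\sqrt{\mathbb E\Psi}+6M\xi.\tag{6}$$

Split each $T_l$ and $T'_l$ by agent and expand $\Psi$. There are at most $(2M^2)^D$ terms, each bounded in absolute value by $(8N^2)^D$. Every term depends only on $(\Theta,x,\Pi_t)$ and the inputs of at most $2D$ agents. With $\Xi=(4MN)^{2D}$, the transfer property gives
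$$0\le\Psi\le\Xi,\qquad\mathbb E\Psi\le\mathbb E'\Psi+2\Xi\xi.\tag{7}$$

**Step 6: the expectation under $\mathbb P'$.** Let $\mathcal G$ be the event that both of the following hold:

- $|F_i|\le B$ for all $i\notin\mathcal C$;
- for each $l$, the $n_l$ revealed samples have distinct indices.

Under $\mathbb P'$, the second condition fails with probability at most $2DM^2N^2/J\le\xi$. Using (5), the density from Step 3, and $(1+\xi)^M\le2$, we obtain
$$\mathbb E'\Psi\le(M+1)\Xi\xi+2\,\mathbb E_0[\Psi\Lambda(x)\mathbf 1_{\mathcal G}].\tag{8}$$

Condition under $\mathbb P_0$ on everything except the patterns, which determines whether $\mathcal G$ holds. On $\mathcal G$, the values $f$ in these sums are independent. The weight $\Lambda(x)$ is a product probability density, so they remain independent after weighting. Each then has mean $\theta\nu\mathbf 1[e=x_l]$ and second moment at most $2/h$. The weighted conditional expectation of $\Psi$ is thus at most $\prod_l(10\theta^2n_l/h)$.

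Now condition only on $X$, and suppose the first condition of $\mathcal G$ holds. At most $MB+pN\Omega$ samples are revealed in total. Given the earlier pairs, $(g_l,a_l)$ is uniform over at least $\Omega/4$ possibilities, because at most $2^\kappa D\le G/2$ addresses are ever used. Hence $n_l$ has conditional mean at most $4(MB/\Omega+pN)$. By the choice of $\theta$,
$$\mathbb E_0[\Psi\Lambda(x)\mathbf 1_{\mathcal G}]\le\big(40\theta^2(MB/\Omega+pN)/h\big)^D\le4^{-D}.$$

Combining this with (7) and (8) gives
$$\mathbb E\Psi\le2\cdot4^{-D}+(M+3)\Xi\xi\le4^{1-D}.$$
Therefore (6) is at most $2^{2-D}=2^{-2\kappa}$. ∎

### C. Proof of Lemma 3

Write $U=U_y$. Then $0\le U\le V-V^\star\le E$. We use the identity
$$Q^\star(s,a)=V(s)-c_V(s,a)-\gamma P_{sa}(V-V^\star).\tag{9}$$
It settles the case $\eta\ge1/6$. Otherwise put $\psi=\psi_{\eta,E}$, $\beta=\eta E/H$ and $\tau=E/n\le\beta/6$. The iterates $u_k$ increase to the fixed point $\bar u$ of $\hat{\mathcal T}$, and $\|u_K-\bar u\|\le\gamma^KE\le\tau$.

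**Concentration.** Following [14], let $u^{s,z}$ be the fixed point obtained when coordinate $s$ of $\hat{\mathcal T}$ is replaced by the constant $z$. It is independent of the samples at $s$ and is $1$-Lipschitz in $z$. It equals $\bar u$ when $z=\bar u(s)$.

At each pair $(s,a)$, apply Lemma 7(ii) to $U$, to $\psi(U)$, and to $u^{s,z}$ for $z\in\{0,\tau,\dots,E\}$. With the stated probability, each of these vectors $u$ satisfies
$$|(\hat P_{sa}-P_{sa})u|\le(\eta/E)\mathrm{Var}_{sa}(u)+\beta.\tag{10}$$

**Admissibility.** Fix $(s,a)$. One of the vectors $u'=u^{s,z}$ above is within $2\tau$ of $u_K$. From $u_K\le\hat{\mathcal T}u_K$ and (10),
$$u_K(s)\le y(s,a)+2\tau+\beta+\gamma(\eta/E)\mathrm{Var}_{sa}(u')+\gamma P_{sa}u'.$$
Lemma 7(i) cancels the variance term. Replacing $u'$ by $u_K$ costs another $2\tau$, so
$$\psi(u_K(s))\le y(s,a)+2\beta+\gamma P_{sa}\psi(u_K).\tag{11}$$
Thus $V-\psi(u_K)+2\eta E$ has slack at least $c_V-y\ge0$, and $V^+$ is admissible.

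**Accuracy.** For a monotone contraction $\mathcal T$, any $u\le\mathcal Tu$ lies below the fixed point. Applied to (11), this gives $\psi(u_K)-2\eta E\le U$, and hence $u_K\le U+3\eta E$.

For the other direction, combine Lemma 7(i) with (10) and $\mathrm{Var}_{sa}(\psi(U))\le\mathrm{Var}_{sa}(U)$. This gives
$$\psi(U(s))\le y(s,a)+\beta+\gamma\hat P_{sa}\psi(U).$$
Hence $\psi(U)-\eta E\le\bar u$, and so $u_K\ge U-2\eta E-\tau\ge U-3\eta E$. Consequently
$$V^+-V^\star\le(V-V^\star-U)+(U-\psi(u_K))+2\eta E\le\omega+6\eta E.$$
Finally, (9) and (10) give
$$|\hat Q(s,a)-Q^\star(s,a)|\le2\omega+\|u_K-U\|+|(\hat P_{sa}-P_{sa})U|\le2\omega+6\eta E.\qquad∎$$

### D. Proof of Lemma 4

By convexity, $V$ is admissible and within $E$ of $V^\star$. Let $\chi(x)=x-\psi_0(x)$. On $[0,H]$ this function is increasing and concave, with $\chi(0)=0$ and $\chi\le\eta_0H$. Admissibility and $r\ge0$ give $V_i(s)\ge\gamma P_{sa}V_i$. Therefore
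$$\chi(V_i(s))\ge\gamma\chi(P_{sa}V_i)=\gamma P_{sa}\chi(V_i)+\gamma(\eta_0/H)\mathrm{Var}_{sa}(V_i).\tag{12}$$

Put $\bar\chi=\frac1M\sum_i\chi(V_i)$ and $d(s,a)=\bar\chi(s)-\gamma P_{sa}\bar\chi$. Before rounding, the average of the $y_i$ has mean $c_V-d$.

Apply Lemma 7(ii) to its $Mn_0$ samples, and use (12) together with $\mathrm{Var}_{sa}(\psi_0(V_i))\le\mathrm{Var}_{sa}(V_i)$. With the stated probability, the deviation from the mean is at most $d+\eta_0$ at every pair. After rounding, subtracting $\eta_0$ and clipping at zero, we obtain
$$c_V-2d-3\eta_0\le y\le c_V.$$
Since $d\le\eta_0H$, this gives $y\ge c_V-\omega$.

The left side of the last display is the slack of $V^-=V-2\bar\chi-3\eta_0H$, and $V^-\ge V-\omega$. Hence
$$(V^--V^\star)(s)-\gamma P_{sa}(V^--V^\star)=c_{V^-}(s,a)-c_{V^\star}(s,a)\le y(s,a).$$
Comparison with the fixed point gives $U_y\ge V^--V^\star\ge V-V^\star-\omega$. ∎

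### E. Additional lemmas

**Lemma 5 (certificates).** *Let $H\ge2L$. Suppose each test state $s$ has value $v_s+\Delta_s\mathbf 1[s\text{ passes}]$, where $v_s\ge0$, $\Delta_s\ge\Delta$ and $v_s+\Delta_s\le H$. Take $T$ tuples of $c$ test states, all having the same average $v^+$ of $v_s+\Delta_s$. With at most $2T$ new states, one can build a state of value*
$$v'+\Delta'\,\mathbf 1[\text{all entries of some tuple pass}],\qquad\Delta'\ge\Delta/(2c).$$
*The numbers $v'$ and $\Delta'$ depend only on $v^+,\Delta,c,T$ and $\gamma$.*

*Proof.* Use a menu with baseline $v'=v^+-\Delta/c$. Give it one row uniform on each tuple. Let the remaining rows, of which there is at least one, lead to an absorbing state of value $v'$. A tuple has average value $v^+$ if all its entries pass, and at most $v'$ otherwise. Now apply (3). ∎

**Lemma 6 (density-restoring partition, after [23]).** *Every nonempty $\mathcal A\subseteq\mathcal U^I$ can be partitioned into cells, each constant on an associated set $F\subseteq I$, such that:*

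*(i) if $\mathbf u$ is uniform on a cell and $I'\subseteq I\setminus F$, then each value of $\mathbf u_{I'}$ has probability at most $(4/|\mathcal U|)^{|I'|}$;*

*(ii) the cells with $|F|>B$ together occupy at most a $4^{-B}$ fraction of $\mathcal U^I$.*

*Proof.* Let $\mathcal A'$ be the part not yet assigned. Choose an inclusion-maximal $F$ such that some value of $\mathbf u_F$ has frequency at least $(4/|\mathcal U|)^{|F|}$ in $\mathcal A'$. The empty set qualifies, so such an $F$ exists. Remove the elements with that value as a cell, and repeat.

Maximality gives (i). A cell has at most $|\mathcal U|^{|I|-|F|}$ elements, so $|\mathcal A'|\le4^{-|F|}|\mathcal U|^{|I|}$ at the moment it is removed. Applying this to the first cell with $|F|>B$ gives (ii). ∎

**Lemma 7.** *Let $0<\eta\le1/2$ and $\psi=\psi_{\eta,E}$. On $[0,E]$, the function $\psi$ is increasing and $1$-Lipschitz, and $x-\eta E\le\psi(x)\le x$. Moreover:*

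*(i) If $u\in[0,E]^S$, $x\in[0,E]$, $c\ge0$ and $x\le c+\gamma P_{sa}u$, then*
$$\psi(x)\le c+\gamma P_{sa}\psi(u)-\gamma(\eta/E)\mathrm{Var}_{sa}(u).$$

*(ii) Let $\eta=\sqrt{H\ell/n}$, and take $n$ independent variables in $[0,E]$ with average variance $\bar v$. With probability at least $1-2e^{-\ell}$, their average is within $\eta\bar v/E+\eta E/H$ of its mean.*

*Proof.* The first assertions follow by differentiation.

For (i), we have $\psi(x)\le c+\psi(\gamma P_{sa}u)\le c+\gamma\psi(P_{sa}u)$, where the second step uses convexity and $\psi(0)=0$. Since $\psi$ is quadratic, $\psi(P_{sa}u)=P_{sa}\psi(u)-(\eta/E)\mathrm{Var}_{sa}(u)$.

For (ii), Bernstein's inequality bounds the deviation by
$$\sqrt{\frac{2\ell\bar v}n}+\frac{2E\ell}{3n}\le\frac{\eta\bar v}E+\frac{\eta E}{2H}+\frac{2\eta^2E}{3H}\le\frac{\eta\bar v}E+\frac{\eta E}H.\qquad∎$$
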